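\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\journal{\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\begin{frontmatter}

\title{On the Worst-Case Capacity of Computations with Noisy Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function is applied to an input corrupted by a channel, and errors are corrected from the result alone. Simon stated that the capacity of such a computation is never below the Shannon capacity $C$ of the channel. This is shown to be false: under the same hypotheses, the best possible lower bound is $C/2$. For every memoryless channel from a finite alphabet to itself, the smallest capacity per letter among functions of long words tends to $\max(C/2,\ln k)$, where $k$ is the number of letters that the channel never alters. For additive noise on $\F_q^m$, independent from word to word, the smallest capacity is found up to an additive constant depending only on the prime $q$, and quadratic maps attain it to this accuracy. For nontrivial noise with i.i.d.\ coordinates and dispersion $V$, it equals $mC/2+\sqrt{mV/(2\pi)}+O(1)$.

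The question is also studied for cascades of functions, where one input code must allow correction after any stage. For a memoryless channel that is irreducible and aperiodic as a Markov chain, the infimum of the capacity per letter over all depths and word lengths is at most half the mutual information under the stationary distribution. Equality holds if and only if the chain is reversible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Data are often damaged before they are processed. A word $x$ is read from an unreliable memory, or received over a noisy link, and its corrupted version $y$ goes to a processor which evaluates a function $f$ without error. If $x$ belongs to a code, the damage can be repaired at two moments. Decoding before the computation allows every rate below the Shannon capacity $C_\nu$ of the input channel $\nu$. Decoding afterwards asks for less, since only $f(x)$ is wanted. It also has less to work with, since only $f(y)$ is seen.

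Coding for computation goes back to Elias \cite{Elias58}. Ahlswede \cite{Ahlswede84} proved converses in Elias's setting, while Winograd and Cowan \cite{WinogradCowan63} and Nazer and Gastpar \cite{NazerGastpar07} obtained positive rates in other models. Simon \cite{Simon11,Simon16} associated to a function $f$ and an unreliable device $F$ the capacity
\begin{equation}\label{EqSimon}
C_f(F)=\sup_X\left[\overline H(X)-\overline H(f(X)|F(X))\right],
\end{equation}
where $\overline H$ denotes entropy rate and $X$ ranges over the asymptotically mean stationary (AMS) ergodic sources. It measures how many inputs can be admitted if $f(x)$ is to be decodable from the output of $F$.

Section 8 of \cite{Simon16} considers the device $F=\nu f$, made of the channel $\nu$ followed by $f$. Its Lemma 17 states that $C_f(\nu f)\geq C_\nu$, so that postponing the correction would never cost anything. The proof rests on the inequality $H(f(X)|f(Y))\leq H(X|Y)$, obtained by applying the log-sum inequality in the wrong direction. The statement itself fails. A multiplier in $\F_{2^{64}}$ whose input bits are flipped with probability $0.05$ has a capacity below $70$ bits, whereas $C_\nu$ exceeds $91$ bits.

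This loss has no counterpart in coding for computing with side information \cite{OrlitskyRoche01} or in function-correcting codes \cite{Lenz21}, where the decoder sees the whole noisy input. Nor does it occur when $f$ is linear and the noise $N$ is additive, the structure exploited by K\"orner and Marton \cite{KornerMarton79}, because then $H(f(X)|f(X+N))\leq H(N)$. The present paper determines how large the loss can be. No earlier study of this worst case appears to exist. Only definitions are taken from \cite{Simon16}.

Part \ref{PartPreliminaries} sets out the tools. Section \ref{SectionClassical} recalls classical results. Section \ref{SectionModel} defines the capacity of a cascade of functions with a memoryless noisy input and gives its operational meaning.

Part \ref{PartOne} treats a single function. Section \ref{SectionLower} proves $C_f(\nu f)\geq C_\nu/2$ under Simon's hypotheses. Section \ref{SectionMemoryless} finds the worst case for every finite memoryless channel. In particular, the factor $1/2$ cannot be improved for any such channel that can alter each of its letters. Section \ref{SectionAdditive} treats additive noise on a vector space over a fixed prime field, where the worst case is found within an additive constant. Section \ref{SectionMultiplier} analyzes the multiplier.

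Part \ref{PartCascade} treats cascades in which each intermediate result must be correctable from its own noisy value. Section \ref{SectionReversible} shows that a reversible channel retains, at every depth, half of its stationary mutual information. Section \ref{SectionDeep} shows that this is the exact worst case for irreducible aperiodic reversible channels, and that irreducible aperiodic channels which are not reversible retain strictly less than half. Section \ref{SectionExamples} gives examples in which the whole capacity is lost.

\part{Preliminaries: computations with noisy inputs}\label{PartPreliminaries}

\section{Notation and classical results}\label{SectionClassical}

Alphabets are finite and logarithms are natural. For a real $t$, $t^+=\max(t,0)$. Except in Proposition \ref{PropLower}, a channel $\nu$ is a stochastic matrix $\nu(y|x)$ from an alphabet $A$ to itself, used without memory. Its mutual information for the input distribution $P$ is $I(P,\nu)$, and $C_\nu=\max_PI(P,\nu)$. The channel $\nu^{\otimes m}$ acts independently on the letters of a word of $A^m$, and $f^{\otimes m}$ applies a function $f$ to each letter.

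The following facts on types are standard \cite[Chapter 2]{CsiszarKorner11}. The empirical distribution of $x\in A^m$ is denoted by $\hat P_x$. There are at most $(m+1)^{|A|^2}$ joint type classes. Each of them, say $J$, lies in a product $T\times T'$ of type classes, with a \emph{density} $\delta=|J|/(|T||T'|)$. It pairs each $x\in T$ with $\delta|T'|$ words and each $y\in T'$ with $\delta|T|$ words. If $\hat I$ is the mutual information of the joint type, then
\begin{equation}\label{EqDensity}
\ln(1/\delta)\leq m\hat I+O(\ln m).
\end{equation}
Either all the pairs of $J$ have the form $(x,x)$, and $J$ is called \emph{diagonal}, or none has.

Let $Y$ be the output of $\nu^{\otimes m}$ for the input $x$. Given $(x,Y)\in J$, the word $Y$ is uniform among those paired with $x$. By Chebyshev's inequality, the difference between the joint type of $(x,Y)$ and the distribution $\hat P_x(a)\nu(b|a)$ tends to zero in probability, uniformly in $x$.

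\begin{theorem}[Slepian and Wolf \cite{SlepianWolf73}]\label{TheoremSW}
Let $(U_i,V_i)$ be i.i.d.\ pairs with finitely many values, and let $\epsilon>0$. There are maps $h_n$, with at most $e^{n(H(U_1|V_1)+\epsilon)}$ values, such that $U^n$ can be recovered from $(h_n(U^n),V^n)$ with error probability tending to zero.
\end{theorem}

\begin{theorem}[Mean central limit theorem, see \cite{Goldstein10}]\label{TheoremCLT}
Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ and centered, with variance $V>0$. Let $G$ be a centered Gaussian variable with variance $mV$. For every $1$-Lipschitz function $\varphi$,
$$
|\E\varphi(\xi_1+\cdots+\xi_m)-\E\varphi(G)|\leq \E|\xi_1|^3/V .
$$
\end{theorem}

\section{Model for computations with noisy inputs}\label{SectionModel}

\begin{definition}
A \emph{cascade} of depth $r$ on $A$ is a list $\ff=(f_1,\ldots,f_r)$ of functions defined on $A$ such that each $f_{t-1}$ is a function of $f_t$. By convention $f_0$ is constant. Let $X$ have distribution $P$, let $Y$ be the corresponding output of $\nu$, and put $U_t=f_t(X)$ and $Z_t=f_t(Y)$. The \emph{input rate} and the \emph{capacity} of the cascade are
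$$
B_\ff(P)=H(X)-\sum_{t=1}^rH(U_t|U_{t-1},Z_t),\qquad C(\ff,\nu)=\max_PB_\ff(P).
$$
\end{definition}

Thus $f_r(x)$ is computed first and $f_1(x)$ is the final result. The stages are perfect, and only the input is noisy. The sum is Kramer's causally conditioned entropy \cite{Kramer98}, whose role in source coding is studied in \cite{Permuter11}. For a single function the indices are dropped, and $B_f(P)=H(X)-H(U|Z)$.

\begin{lemma}\label{LemmaBasic}
The input rate has the following properties.
\begin{enumerate}
\item[(a)] $B_\ff(P)=\sum_{t=1}^rH(Z_t|U_{t-1},Z_{t-1})+H(X,Y|U_r,Z_r)-H(Y|X)$.
\item[(b)] Let $P$ be a distribution on $A^n$ and let $\overline P$ be the average of its $n$ marginals. For the channel $\nu^{\otimes n}$, $B_{\ff^{\otimes n}}(P)\leq nB_\ff(\overline P)$, with equality if $P$ is i.i.d.
\item[(c)] If $\Lambda$ is a function of $X$, then $B_\ff(P)\leq H(\Lambda)+\max_jB_\ff(P(\cdot|\Lambda=j))$.
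\end{enumerate}
\end{lemma}

\begin{proof}
The chain rule, in the order $Z_1,U_1,\ldots,Z_r,U_r,(X,Y)$, gives
\begin{multline}\label{EqChain}
H(X,Y)=\sum_{t=1}^r\big[H(Z_t|U_{t-1},Z_{t-1})+H(U_t|U_{t-1},Z_t)\big]\\
+H(X,Y|U_r,Z_r),
\end{multline}
which is (a). In (a), each term with a plus sign is subadditive over coordinates and concave in the input distribution. The last term is additive and linear. This proves (b). For (c), write $H(X)=H(\Lambda)+H(X|\Lambda)$ in the definition and condition the subtracted terms on $\Lambda$.
\end{proof}

By (b), $C(f,\nu)$ is Simon's capacity (\ref{EqSimon}) for the memoryless channel $\nu$ and the function $f$ applied letter by letter.

\begin{definition}\label{DefAchievable}
A rate $R$ is \emph{achievable} for functions $f_1,\ldots,f_r$ on $A$ if, for all large $n$, there are a set $S_n\subset A^n$ with $|S_n|\geq e^{nR}$ and decoders $D_{n,1},\ldots,D_{n,r}$ such that
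$$
\max_t\max_{x\in S_n}\Pr\left[D_{n,t}(f_t^{\otimes n}(Y))\neq f_t^{\otimes n}(x)\right]\longrightarrow0,
$$
where $Y$ is the output of $\nu^{\otimes n}$ for the input $x$.
\end{definition}

\begin{lemma}\label{LemmaCoding}
For a cascade $\ff$, the supremum of the achievable rates is $C(\ff,\nu)$.
\end{lemma}

The proof is a standard binning argument and is given in \ref{AppendixCoding}. As in \cite{Simon16}, the rate counts admissible inputs, whether or not they have distinct results.

\begin{definition}
Let $\Gamma_r(\nu)$ be the minimum of $C(\ff,\nu)$ over the cascades of depth $r$ on $A$. The \emph{worst-case capacities per letter} are
$$
\gamma_r(\nu)=\inf_{m\geq1}\frac{\Gamma_r(\nu^{\otimes m})}{m},\qquad\gamma_\infty(\nu)=\inf_{r\geq1}\gamma_r(\nu).
$$
\end{definition}

Repeating a function in a cascade does not change the capacity, so $\gamma_r$ is nonincreasing in $r$. The functions act on words of $m$ letters. The code is chosen after the functions and may extend over arbitrarily many words.

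\part{Correcting after one computation}\label{PartOne}

\section{Half of the capacity is always retained}\label{SectionLower}

The next proposition has the hypotheses of \cite[Lemma 17]{Simon16}. In that setting, a function on sequences is \emph{weakly causal} if, for all large $n$, its first $n$ output letters depend only on the first $n$ input letters. A channel is AMS and ergodic if its joint input-output process is so whenever the input is. A noisy computation is AMS and ergodic if the same holds for $(X,f(X))$, $(X,F(X))$ and $(f(X),F(X))$. The capacity $C_\nu$ is the supremum of the information rate over AMS ergodic sources.

\begin{proposition}\label{PropLower}
Let $\nu$ be an AMS ergodic channel from $A^{\mathbb N}$ to itself. Let $f$ be weakly causal, and assume that the noisy computation of $f$ by $\nu f$ is AMS and ergodic. Then
$$
C_f(\nu f)\geq C_\nu/2 .
$$
Likewise, $C(f,\nu)\geq C_\nu/2$ for every stochastic matrix $\nu$ and every function $f$ on $A$.
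\end{proposition}

\begin{proof}
Let $X$ be an AMS ergodic source and let $Y$ be the output of $\nu$. Then $Y$ is an AMS ergodic source too. Let $Y'$ be the output of $\nu$ for the input $Y$. For large $n$, let $U$, $Z$ and $Z'$ be the prefixes of length $n$ of $f(X)$, $f(Y)$ and $f(Y')$. Since $U$ is a function of $X^n$ and $Z$ is a function of $Y^n$,
\begin{align*}
H(X^n)-H(U|Z)&\geq I(X^n;Z),\\
H(Y^n)-H(Z|Z')&\geq H(Y^n|Z)\geq I(X^n;Y^n|Z).
\end{align*}
The right-hand sides add up to $I(X^n;Y^n)$. The entropy rates of finite-alphabet AMS processes exist as limits \cite{Gray11}. After division by $n$, each left-hand side therefore tends to a number at most $C_f(\nu f)$. Taking the supremum over $X$ proves the first claim. The same two inequalities with $n=1$ prove the second.
\end{proof}

Equality is possible. If $\nu$ exchanges two bits $(x_1,x_2)$ and $f(x)=x_1$, then $B_f(P)=H(X_2)$, so $C(f,\nu)=\ln2=C_\nu/2$.

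\section{The worst case for every memoryless channel}\label{SectionMemoryless}

A letter $a$ is \emph{fixed} if $\nu(a|a)=1$. The convention $\ln0=-\infty$ is used.

\begin{proposition}\label{PropDMC}
Let $\nu$ be a channel with $k$ fixed letters. Then
$$
\gamma_1(\nu)=\lim_{m\to\infty}\frac{\Gamma_1(\nu^{\otimes m})}{m}=\max\left(\frac{C_\nu}{2},\ \ln k\right).
$$
\end{proposition}

By Lemma \ref{LemmaBasic}(a), a function has small capacity if it takes few values and if the exact and the noisy result together nearly determine $(X,Y)$. The following lemma supplies such functions. Its proof is the usual moment estimate for subgraph counts, as in \cite{Janson04}.

\begin{lemma}\label{LemmaColouring}
Let $L\geq1$. For each type class $T\subset A^m$, put $b_T=\lceil|T|/L\rceil$ and $L_T=|T|/b_T\in[1,L]$. There is a function $f$ on $A^m$, taking at most $b_T$ values on each $T$, such that
$$
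\#\{(x,y)\in J:f(x)=u,\ f(y)=z\}\leq10|A|^4m^2(1+\delta LL_{T'})
$$
for all $u,z$ and every nondiagonal joint type class $J\subset T\times T'$, of density $\delta$.
\end{lemma}

\begin{proof}
Give each $T$ its own set of $b_T$ values, and choose $f(x)$ uniformly in this set, independently for all $x$. Fix $(J,u,z)$, and let $D$ be the number to be bounded.

Fix a list of fewer than $m$ pairs of $J$, and condition on the event that all of them are counted by $D$, assuming it has positive probability. This event involves a set $S$ of at most $2m$ words. The values of $f$ outside $S$ remain independent and uniform. The conditional expectation of $D$ has three parts.
\begin{itemize}
\item Pairs with no end in $S$ contribute at most $\delta L_TL_{T'}$, because their two ends are distinct.
\item Pairs with exactly one end in $S$ contribute at most $2m\delta(L_T+L_{T'})$.
\item Pairs with both ends in $S$ contribute at most $4m^2$.
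\end{itemize}
The total is at most $\beta=5m^2(1+\delta LL_{T'})$. Expanding $D^j$ as a sum over lists gives $\E D^{j+1}\leq\beta\,\E D^j$ for $j<m$. Hence $\E D^m\leq\beta^m$, and
$$
\Pr[D>2|A|^4\beta]\leq(2|A|^4)^{-m}.
$$
There are at most $|A|^{4m}$ triples $(J,u,z)$. All the bounds thus hold together with probability at least $1-2^{-m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropDMC}]
Every function on $A^m$ has capacity at least $mC_\nu/2$, by Proposition \ref{PropLower}. If $k\geq1$, the uniform distribution on words of fixed letters gives $Y=X$ and an input rate $m\ln k$. This proves the lower bound for every $m$.

For the upper bound, take $f$ from Lemma \ref{LemmaColouring} with $L=e^{mC_\nu/2}$. Let $K$ be the set of words with at most $\sqrt m$ letters that are not fixed. By Lemma \ref{LemmaBasic}(c), at a cost of $\ln2$, the input distribution $P$ may be assumed to be supported either by $K$ or by its complement. If $k=0$, then $K$ is empty for $m\geq2$. If $k\geq1$ and $P$ is supported by $K$, then
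$$
B_f(P)\leq\ln|K|\leq m\ln k+o(m).
$$

Assume now that $P(K)=0$. Let $J\subset T\times T'$ be the random joint type class of $(X,Y)$. Since $H(J)=O(\ln m)$, Lemma \ref{LemmaBasic}(a) gives
$$
B_f(P)\leq H(Z|J)+H(X,Y|U,Z,J)-H(Y|X,J)+O(\ln m).
$$
The three entropies are averages over $J$. A diagonal class contributes at most $2m\ln|A|$. The diagonal classes have total probability at most $\rho^{\sqrt m}$, where $\rho<1$ is the largest value of $\nu(a|a)$ at a letter that is not fixed. They can thus be neglected. Up to $O(\ln m)$, a nondiagonal class contributes at most
$$
\ln b_{T'}+\ln(1+\delta LL_{T'})-\ln(\delta|T'|)=\ln\left(L+\frac1{\delta L_{T'}}\right).
$$
If $|T'|\geq L$, then $L_{T'}\geq L/2$. Otherwise $\delta L_{T'}=\delta|T'|\geq1$. In both cases the last expression is at most
$$
\ln\left(2L+\frac2{\delta L}\right)\leq\ln4+\frac{mC_\nu}2+\left(\ln\frac1\delta-mC_\nu\right)^+ .
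$$
By (\ref{EqDensity}),
$$
B_f(P)\leq\frac{mC_\nu}2+m\,\E(\hat I-C_\nu)^++O(\ln m).
$$
Mutual information is bounded and uniformly continuous, and $I(\hat P_x,\nu)\leq C_\nu$ for every $x$. The concentration of the joint type therefore gives $\E(\hat I-C_\nu)^+=o(1)$, uniformly in $P$.
\end{proof}

Since $C_\nu\geq\ln\max(k,1)$, the channels for which the statement of \cite{Simon16} survives can now be identified.

\begin{corollary}
The inequality $C(f,\nu^{\otimes m})\geq mC_\nu$ holds for all $m$ and all functions $f$ on $A^m$ if and only if $C_\nu=\ln\max(k,1)$.
\end{corollary}

\section{Additive noise: the worst case within a constant}\label{SectionAdditive}

Let $q$ be a prime and $A=\F_q^m$. Let $\nu$ be the channel $Y=X+N$, where $N$ is independent of $X$ and has an arbitrary distribution $\mu$ on $A$. The information density is $i(v)=\ln(|A|\mu(v))$, so that $C_\nu=\E\,i(N)$. Put
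$$
\Psi(s)=\E\max\left(s,\ i(N)-s\mathbf 1_{N\neq0}\right),\qquad\Psi^*=\min_{s\geq0}\Psi(s).
$$

\begin{proposition}\label{PropAdditive}
For every $m$ and every $\mu$,
$$
\Psi^*-\frac1e\ \leq\ \Gamma_1(\nu)\ \leq\ \Psi^*+\ln(4q)+\frac2e .
$$
The upper bound is satisfied by the capacity of a polynomial map of degree at most two over $\F_q$.
\end{proposition}

The two bounds are the subject of the next two lemmas.

\begin{lemma}\label{LemmaAdditiveLower}
Let $f$ be any function on $A$, let $X$ be uniform, and put $s=H(X|f(X))$. Then $C(f,\nu)\geq\Psi(s)-1/e$.
\end{lemma}

\begin{proof}
Put $\sigma(x)=\ln|f^{-1}(f(x))|$, so that $s=\E\sigma(X)$. Let
$$
j=\ln\frac{P_{UZ}(U,Z)}{P_U(U)P_Z(Z)} .
$$
The inequality $t\ln(1/t)\leq1/e$ shows that the negative part of $j$ has expectation at most $1/e$. Hence
$$
C(f,\nu)\geq H(X|U)+I(U;Z)\geq s+\E j^+-1/e .
$$
Both $X$ and $Y$ are uniform, so $P_U(U)=e^{\sigma(X)}/|A|$ and $P_Z(Z)=e^{\sigma(Y)}/|A|$. Moreover $P_{UZ}(U,Z)\geq\mu(N)/|A|$. When $N=0$, the stronger bound $P_{UZ}(U,Z)\geq\mu(0)P_U(U)$ holds. Thus
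$$
j\geq i(N)-\sigma(Y)-\sigma(X)\mathbf 1_{N\neq0}.
$$
Given $N$, each of $X$ and $Y$ is still uniform. Jensen's inequality gives
$$
s+\E[j^+|N]\geq s+\left(i(N)-s-s\mathbf 1_{N\neq0}\right)^+ ,
$$
and the right-hand side has expectation $\Psi(s)$.
\end{proof}

The construction below uses the square and cube maps. Their differential property is classical in cryptography \cite{Nyberg94} and underlies robust error-detecting codes \cite{KarpovskyTaubin04}.

\begin{lemma}\label{LemmaAdditiveUpper}
Let $s=\ell\ln q$, where $\ell$ is an integer with $0\leq2\ell\leq m$. There is a map $f$ of degree at most two such that $C(f,\nu)\leq\Psi(s)+\ln4+2/e$.
\end{lemma}

\begin{proof}
For $\ell=0$ take the identity, whose capacity is $C_\nu\leq\Psi(0)$. Otherwise put $L=q^\ell$ and consider an $\F_q$-linear bijection
$$
(w,a,b):A\longrightarrow\F_q^{m-2\ell}\times\F_L\times\F_L .
$$
Let $\phi(t)=t^2$ if $q$ is odd, and $\phi(t)=t^3$ if $q=2$. In both cases $\phi$ has degree at most two over $\F_q$. For $\alpha\neq0$, the polynomial $\phi(t+\alpha)-\phi(t)$ has degree one or two in $t$, so it takes each value at most twice. Define
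$$
f(x)=\big(w(x),\ b(x)+\phi(a(x))\big).
$$
This map takes $|A|/L$ values, each of them $L$ times.

The pair $(U,Z)$ determines $w(N)$. The triple $(U,Z,N)$ determines $\phi(a(X)+a(N))-\phi(a(X))$. When $a(N)\neq0$, it thus leaves at most two possibilities for $a(X)$, and so for $X$. In any case it leaves at most $L$. By Lemma \ref{LemmaBasic}(a),
\begin{equation}\label{EqAdditive}
B_f(P)=H(Z)-H(N)+H(N|U,Z)+H(X|U,Z,N).
\end{equation}
Bounding the terms independently of $P$ yields
\begin{equation}\label{EqExplicit}
C(f,\nu)\leq C_\nu-s+H(N|w(N))+\ln2+s\Pr[a(N)=0].
\end{equation}

Now choose the bijection uniformly at random. For a fixed $v\neq0$, the events $w(v)=0$ and $a(v)=0$ have probabilities at most $L^2/|A|$ and $1/L$. By Jensen's inequality, the average of $H(N|w(N))$ over the bijections is at most
$$
\E\ln\frac{\mu(N)+L^2/|A|}{\mu(N)}\leq\ln2+\E(2s-i(N))^+ .
$$
The average of the last term of (\ref{EqExplicit}) is at most $s\mu(0)+se^{-s}$. Some bijection therefore gives
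$$
C(f,\nu)\leq\E\max(s,i(N)-s)+s\mu(0)+\ln4+1/e .
$$
If $\mu(0)=0$, the first two terms add up to $\Psi(s)$. Otherwise, since $2s\leq\ln|A|$, they exceed it by
$$
\mu(0)\left[\max(2s,i(0))-\max(s,i(0))\right]\leq\mu(0)\ln\frac1{\mu(0)}\leq\frac1e .
$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropAdditive}]
The lower bound follows from Lemma \ref{LemmaAdditiveLower}. The function $\Psi$ is $1$-Lipschitz. It is nondecreasing for $s\geq\frac12\ln|A|$, because $i\leq\ln|A|$. It thus has a minimizer $s^*\leq\frac12\ln|A|$. Apply Lemma \ref{LemmaAdditiveUpper} with $\ell=\lfloor s^*/\ln q\rfloor$.
\end{proof}

\begin{corollary}\label{CorDispersion}
Let $\nu$ be an additive channel on $\F_q$ other than the identity, and let $V$ be the variance of its information density. Then
$$
\Gamma_1(\nu^{\otimes m})=\frac{mC_\nu}2+\sqrt{\frac{mV}{2\pi}}+O(1).
$$
\end{corollary}

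\begin{proof}
Apply Proposition \ref{PropAdditive} to $\nu^{\otimes m}$. Since $\mu(0)$ is exponentially small, uniformly for $0\leq s\leq\frac m2\ln q$,
$$
\Psi(s)=\E\max(s,i(N)-s)+o(1)=\frac{mC_\nu}2+\frac12\E|i(N)-2s|+o(1).
$$
The case $V=0$ is immediate. Otherwise $i(N)$ is a sum of $m$ bounded i.i.d.\ variables, and Theorem \ref{TheoremCLT} gives $\E|i(N)-2s|=\E|G+mC_\nu-2s|+O(1)$, uniformly in $s$. The Gaussian expectation is smallest at $s=mC_\nu/2$, where it equals $\sqrt{2mV/\pi}$.
\end{proof}

{\bf Remark:} to first order, the bijection need not be random. In the setting of Corollary \ref{CorDispersion}, assume $C_\nu>0$ and take any capacity-achieving family of linear codes, of dimensions $2\ell$. Let $w$ be the syndrome, and let $a$ and $b$ read the two halves of an information set. Then $H(N|w(N))=o(m)$ by Fano's inequality, and $\Pr[a(N)=0]\to0$. By (\ref{EqExplicit}), the capacity of $f$ is $mC_\nu/2+o(m)$.

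\section{Example: a multiplier with noisy operands}\label{SectionMultiplier}

Let $Q=2^d$, $A=\F_Q^2$ and $f(a,b)=ab$. Each of the $2d$ input bits, in any fixed basis, is flipped independently with probability $p\in(0,1/2]$.

Suppose that the noise $(\alpha,\beta)$ has two nonzero components. The equations $ab=u$ and $(a+\alpha)(b+\beta)=z$ give $a\beta+b\alpha=z-u-\alpha\beta$. Eliminating $b$ leaves a quadratic equation in $a$, so there are at most two solutions. For any noise, $ab=u$ has at most $2Q-1$ solutions. Use these bounds in (\ref{EqAdditive}), together with $H(Z)\leq\ln Q$ and $H(N|U,Z)\leq H(N)$. The result is
$$
\ln(2Q-1)\leq C(f,\nu)\leq\ln(2Q)+2(1-p)^d\ln Q .
$$
The lower bound comes from the inputs whose product is zero. It is the capacity (\ref{EqSimon}) of a device whose output is independent of its input. Thus, for each fixed $p$, the advantage of the multiplier over such a device tends to zero as $d$ grows. For $d=64$ and $p=0.05$, the upper bound is less than $70$ bits and $C_\nu$ is more than $91$ bits.

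\part{Correcting after every stage of a cascade}\label{PartCascade}

\section{Reversible channels}\label{SectionReversible}

Proposition \ref{PropLower} gives each stage of a cascade its own code. The next proposition gives a single code for all the stages, at a rate that does not depend on their number.

\begin{proposition}\label{PropReversible}
Assume that $P(x)\nu(y|x)=P(y)\nu(x|y)$ for all $x,y$. Then every cascade $\ff$ satisfies
$$
C(\ff,\nu)\geq B_\ff(P)\geq\tfrac12I(P,\nu).
$$
\end{proposition}

The proof combines symmetry with the decomposition (\ref{EqChain}), which is the one behind the conservation law for directed information \cite{Massey05}.

\begin{proof}
The pairs $(X,Y)$ and $(Y,X)$ have the same distribution. Since $Z_{t-1}$ is a function of $Z_t$,
$$
H(Z_t|U_{t-1},Z_{t-1})=H(U_t|U_{t-1},Z_{t-1})\geq H(U_t|U_{t-1},Z_t).
$$
By (\ref{EqChain}), $\sum_tH(U_t|U_{t-1},Z_t)\leq\frac12H(X,Y)=H(X)-\frac12I(X;Y)$.
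\end{proof}

\section{The worst case for deep cascades}\label{SectionDeep}

In this section $|A|\geq2$, and $\nu$ is irreducible and aperiodic as a Markov chain. Its stationary distribution is denoted by $\pi$. The channel is \emph{reversible} if $\pi$ satisfies the hypothesis of Proposition \ref{PropReversible}. For $X$ with distribution $\pi$, put
$$
\kappa(\nu)=\min_{<}\ \Pr[Y<X\,|\,Y\neq X],
$$
where the minimum is over the linear orders on $A$.

\begin{proposition}\label{PropDeep}
Let $\nu$ be irreducible and aperiodic, with $|A|\geq2$. Then
\begin{equation}\label{EqDeep}
\gamma_\infty(\nu)=\inf_{n,\ff}\frac{B_\ff(\pi^{\otimes n})}n\ \leq\ \kappa(\nu)\,I(\pi,\nu),
\end{equation}
where $\ff$ ranges over the cascades on $A^n$. Moreover
$$
\gamma_\infty(\nu)\leq\tfrac12I(\pi,\nu),
$$
with equality if and only if $\nu$ is reversible.
\end{proposition}

Two constructions are needed. The first adds stages which make all inputs of nonstationary type useless. It uses the drift of the type towards $\pi$: some stage retains the exact input in full while it erases the noisy one.

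\begin{lemma}\label{LemmaDrift}
Let $\ff$ be a cascade of depth $r$ on $A$ and let $\eta>0$. There is an integer $\ell$ such that, for all large $m$, some cascade $\bg$ of depth $\ell+r$ on $A^m$ satisfies
$$
C(\bg,\nu^{\otimes m})\leq m\,(B_\ff(\pi)+\eta).
$$
\end{lemma}

\begin{proof}
On row vectors with zero sum, the map $v\mapsto v\nu$ has spectral radius less than one. There are thus a norm and a number $\theta\in(0,1)$ such that $\|v\nu\|\leq\theta\|v\|$ on this space. Choose $\epsilon>0$ such that $B_\ff(P)\leq B_\ff(\pi)+\eta/2$ whenever $\|P-\pi\|\leq\epsilon$. Put $\tau=(1-\theta)\epsilon/2$ and, for $x\in A^m$,
$$
d(x)=\|\hat P_x-\pi\|,\qquad\lambda(x)=\left\lceil(d(x)-\epsilon)^+/\tau\right\rceil .
$$
Let $\ell\geq1$ be an integer bound for $\lambda$ that does not depend on $m$.

With probability $1-o(1)$, uniformly in the input $x$, the output satisfies $\|\hat P_Y-\hat P_x\nu\|\leq\tau$. In that event $d(Y)\leq\theta d(x)+\tau\leq\max(d(x),\epsilon)-\tau$, and hence
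\begin{equation}\label{EqDrift}
\lambda(Y)\leq(\lambda(x)-1)^+ .
\end{equation}
Let $*$ be a new symbol, and define
$$
g_t(x)=\begin{cases}x&\text{if }\lambda(x)>\ell-t,\\ *&\text{otherwise,}\end{cases}\qquad(0\leq t\leq\ell),
$$
$$
g_{\ell+t}(x)=\big(g_\ell(x),f_t^{\otimes m}(x)\big)\qquad(1\leq t\leq r).
$$
This is a cascade. By Lemma \ref{LemmaBasic}(c), at a cost of $\ln(\ell+1)$, it suffices to bound $B_\bg(P)$ when $\lambda(X)$ is a constant $j$. The estimates below are uniform in $P$.

Assume $j\geq1$ and put $t=\ell-j+1$. Then $g_{t-1}(X)=*$ and $g_t(X)=X$. By (\ref{EqDrift}), $g_t(Y)=*$ with probability $1-o(1)$, so $H(g_t(Y))=o(m)$. Keeping only the term of index $t$ in the definition of the input rate,
$$
B_\bg(P)\leq H(X)-H(X|g_t(Y))\leq H(g_t(Y))=o(m).
$$

Assume $j=0$. Then $g_\ell(X)=*$, and (\ref{EqDrift}) gives $H(g_\ell(Y))=o(m)$. Removing $g_\ell(Y)$ from the conditioning changes each of the last $r$ terms by $o(m)$. By Lemma \ref{LemmaBasic}(b),
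$$
B_\bg(P)\leq B_{\ff^{\otimes m}}(P)+o(m)\leq mB_\ff(\overline P)+o(m).
$$
Here $\overline P=\E\hat P_X$ is within $\epsilon$ of $\pi$, so $B_\ff(\overline P)\leq B_\ff(\pi)+\eta/2$.

Finally $B_\ff(\pi)\geq0$, because $\sum_tH(U_t|U_{t-1})\leq H(X)$. The claimed bound thus holds in both cases for large $m$.
\end{proof}

The second construction orders the words so that, for the stationary input, the noise tends to move them upwards.

\begin{lemma}\label{LemmaOrder}
The infimum in (\ref{EqDeep}) is at most $\kappa(\nu)I(\pi,\nu)$.
\end{lemma}

\begin{proof}
Order $A$ so as to attain $\kappa(\nu)$, and order $A^\ell$ lexicographically. For $n>\ell$, write $x\in A^n$ as $(x',x'')$ with $x'\in A^\ell$. For $1\leq t\leq|A|^\ell$, let $f_t(x)=x$ if $x'$ is among the $t$ smallest words, and $f_t(x)=*$ otherwise. This is a cascade.

Under $\pi^{\otimes n}$, the pairs $(X',Y')$ and $(X'',Y'')$ are independent. Condition every term $H(U_t|U_{t-1},Z_t)$ on $(X',Y')$, which cannot increase it. For each value $(x',y')$, keep only the term whose index $t$ is the rank of $x'$. For this index $U_{t-1}=*$ and $U_t=(x',X'')$, while $Z_t=(y',Y'')$ if $y'\leq x'$ and $Z_t=*$ otherwise. Therefore
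$$
\sum_tH(U_t|U_{t-1},Z_t)\geq(n-\ell)\big(H(\pi)-I(\pi,\nu)\Pr[Y'\leq X']\big).
$$
Put $\rho=\sum_a\pi(a)\nu(a|a)<1$. Looking at the first position where $X'$ and $Y'$ differ shows that $\Pr[Y'\leq X']=\kappa(\nu)(1-\rho^\ell)+\rho^\ell$. Hence
$$
B_\ff(\pi^{\otimes n})\leq\ell H(\pi)+n\,(\kappa(\nu)+\rho^\ell)\,I(\pi,\nu).
$$
Divide by $n$, and let first $n$ and then $\ell$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropDeep}]
Since $C(\ff,\nu^{\otimes n})\geq B_\ff(\pi^{\otimes n})$, the number $\gamma_\infty(\nu)$ is at least the infimum in (\ref{EqDeep}). The channel $\nu^{\otimes n}$ is irreducible and aperiodic, with stationary distribution $\pi^{\otimes n}$. Lemma \ref{LemmaDrift}, applied to this channel, gives the opposite inequality. With Lemma \ref{LemmaOrder}, this proves (\ref{EqDeep}).

Reversing an order replaces $\Pr[Y<X|Y\neq X]$ by its complement, so $\kappa(\nu)\leq1/2$. If $\nu$ is reversible, so is every $\nu^{\otimes n}$, and Proposition \ref{PropReversible} gives $\gamma_\infty(\nu)=\frac12I(\pi,\nu)$.

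Otherwise there are letters $a,b$ with $\pi(a)\nu(b|a)\neq\pi(b)\nu(a|b)$. Take an order in which they are adjacent. Exchanging them changes $\Pr[Y<X]$, so some order gives a conditional probability other than $1/2$. This order or its reverse shows that $\kappa(\nu)<1/2$. Also $I(\pi,\nu)>0$, since two independent variables with distribution $\pi$ have a symmetric joint distribution. By (\ref{EqDeep}), $\gamma_\infty(\nu)<\frac12I(\pi,\nu)$.
\end{proof}

The channels of this section have no fixed letter, so $\gamma_1(\nu)=C_\nu/2$ by Proposition \ref{PropDMC}. Since $\gamma_r$ is nonincreasing in $r$, the following characterization results.

\begin{corollary}\label{CorDepth}
Let $\nu$ be irreducible and aperiodic, with $|A|\geq2$. Then $\gamma_r(\nu)=C_\nu/2$ for every depth $r$ if and only if $\nu$ is reversible and its stationary distribution achieves its capacity.
\end{corollary}

\section{Examples}\label{SectionExamples}

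\subsection{Binary channels}

Let $\nu(1|0)=\alpha$ and $\nu(0|1)=\beta$, with $0<\alpha,\beta<1$. This channel is reversible, with $\pi=(\beta,\alpha)/(\alpha+\beta)$. Hence
$$
\gamma_1(\nu)=\tfrac12C_\nu,\qquad\gamma_\infty(\nu)=\tfrac12I(\pi,\nu).
$$
For the binary symmetric channel the two values coincide. For $\alpha=\beta^2$ and $\beta\to0$, the channel becomes noiseless and $\gamma_1(\nu)\to\frac12\ln2$, but $\gamma_\infty(\nu)\leq\frac12H(\pi)\to0$.

\subsection{Two stages with zero capacity}

Let $\nu$ send $(x_1,x_2)\in\{0,1\}^2$ to $(\xi,x_1)$, where $\xi$ is an independent fair bit. This channel is irreducible and aperiodic. Its stationary distribution is uniform and achieves $C_\nu=\ln2$. Let $f_2$ be the identity and $f_1(x)=x_1$. For every $P$,
$$
B_\ff(P)=H(X)-H(X_1|\xi)-H(X_2|X_1,\xi)=0 .
$$
Without reversibility, no positive fraction of the capacity is guaranteed, even at depth two.

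\subsection{Functions that do not form a cascade}

The nesting of the functions is also needed in Proposition \ref{PropReversible}. Consider a binary symmetric channel whose noise has entropy $h>0$ per bit. Fix an integer $r>(\ln2)/h$, let $m$ be a multiple of $r$, and let $\mu$ be the distribution of the noise $N$ on $\F_2^m$. Choose a uniformly random linear bijection $(w_1,\ldots,w_r)$ of $\F_2^m$, each $w_t$ having $m/r$ output bits. Put $\Delta_t=\frac mr\ln2-H(w_t(N))\geq0$.

As in the proof of Lemma \ref{LemmaAdditiveUpper}, the average of $\Delta_t$ is at most $\E\ln(1+2^{m/r}\mu(N))$. By Hoeffding's inequality, $2^{m/r}\mu(N)$ is exponentially small outside an event of exponentially small probability. The logarithm is always $O(m)$. There are thus bijections with $\sum_t\Delta_t\to0$.

Let $X$ be uniform on a code $S_n$ as in Definition \ref{DefAchievable}, for the functions $w_1,\ldots,w_r$. By Fano's inequality,
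$$
H(w_t^{\otimes n}(X))\leq I(X;w_t^{\otimes n}(Y))+o(n)\leq n\Delta_t+o(n).
$$
The $r$ results together determine $X$, so every achievable rate is at most $\sum_t\Delta_t$. This bound tends to zero with $m$, although the Shannon capacity per word is $m(\ln2-h)$.

\section{Further work}

For channels that are not reversible, (\ref{EqDeep}) is not a single-letter formula. It remains to decide which of them have $\gamma_\infty(\nu)>0$. The values $\gamma_r(\nu)$ at intermediate depths are also left open, even for binary asymmetric channels. Finally, the second-order term of Corollary \ref{CorDispersion} has been obtained only for additive noise. Its lower bound uses the fact that the input and the output remain uniform given the noise.

\appendix

\section{Proof of Lemma \ref{LemmaCoding}}\label{AppendixCoding}

\begin{proof}
Let $R$ be achievable and let $X$ be uniform on $S_n$. By Fano's inequality, $H(f_t^{\otimes n}(X)|f_t^{\otimes n}(Y))=o(n)$ for each $t$. By Lemma \ref{LemmaBasic}(b),
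$$
nR\leq H(X)\leq B_{\ff^{\otimes n}}(P_X)+o(n)\leq nC(\ff,\nu)+o(n).
$$

Conversely, fix $P$ and $\epsilon>0$, and let $X^n$ be i.i.d.\ with distribution $P$. For each $t$, Theorem \ref{TheoremSW} gives a map $h_t$ with at most $e^{n(H(U_t|U_{t-1},Z_t)+\epsilon)}$ values, and a rule which recovers $U_t^n$ from $h_t(U_t^n)$, $U_{t-1}^n$ and $Z_t^n$. Let $\eta_n\to0$ be a positive bound on the probability that at least one of the $r$ rules fails.

Consider the words $x$ such that $P^{\otimes n}(x)\leq e^{-n(H(P)-\epsilon)}$ and such that the failure probability given $X^n=x$ is at most $\sqrt{\eta_n}$. By the law of large numbers and Markov's inequality, their total probability is at least $1/2$ for large $n$. There are thus at least $\frac12e^{n(H(P)-\epsilon)}$ of them. Let $S_n$ consist of those giving the most frequent value of $(h_1,\ldots,h_r)$. Then
$$
|S_n|\geq\tfrac12e^{n(B_\ff(P)-(r+1)\epsilon)} .
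$$
The decoder of index $t$ knows this common value. It computes $Z_1^n,\ldots,Z_{t-1}^n$ from $Z_t^n$, and then recovers $U_1^n,\ldots,U_t^n$ in turn. Its error probability is at most $\sqrt{\eta_n}$ for every $x\in S_n$. Since $P$ and $\epsilon$ are arbitrary, every rate below $C(\ff,\nu)$ is achievable.
\end{proof}

\end{document}
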